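# A Minimax Limit on Tail Questions in Prior Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

If we may choose the points whose plausibility an expert rates, how much can a good choice buy? In Pitcan's reporting model, with relative error $\sigma$ and an additive error floor $\tau$, far-tail questions locate a normal belief arbitrarily well when $\tau=0$. We determine what the best adaptive design achieves when the belief is a mixture of at most $k$ normals with identity covariance and bounded means, in fixed dimension. Suppose the reporting errors are Gaussian, $\sigma,\tau\le1$ are known, $k\ge2$ is fixed, and the number $n$ of questions exceeds a constant. We prove that the minimax Wasserstein error for the mixing distribution is of order
$$
\frac{\varepsilon^{1/(2k-1)}}{\sqrt{\log(e+\sigma/\tau)}}+\varepsilon^{1/\max\{1,\,2k-5\}},\qquad \varepsilon=\frac{\sigma+\tau}{\sqrt n},
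$$
uniformly in $n$, $\sigma$ and $\tau$. A fixed design attains this order.

For fixed $\sigma$, no fixed positive floor allows any design to beat the sample-only rate $n^{-1/(4k-2)}$. With no floor and $k\ge3$, the rate is $n^{-1/(4k-10)}$, so unlimited access to the tails is worth exactly two mixture components. Near a given mixture, the gain is two, one or zero components, according to the convex geometry of its means. For mixtures from the beta shape family it is one component, and for unrestricted bounded normal mixtures on the line it is a factor $\log\log n$.

## 1. Elicitation and the Choice of Questions

In prior elicitation, a facilitator questions an expert and fits a distribution to the answers [7]. Pitcan [8] studies a format in which the expert supplies examples and rates how plausible they are. A rating at $x$ is modeled as the density of the belief at $x$, corrupted by a relative error of size $\sigma$. Once ratings are available, the facilitator need not wait for the expert to volunteer a point, and can ask about any point at all.

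This freedom has a striking consequence. For the normal location family, Section 2 of [8] shows that questions at distance $R$ on either side of the mean give asymptotic variance $\sigma^2/(nR^2)$, which can be made as small as we please. Pitcan regards this as a defect of the model. He adds an error floor $\tau$ and computes finite optimal distances, for one-point and symmetric two-point designs in one-parameter families.

We ask how far any design can improve on these calculations, and whether the degeneracy survives for more flexible beliefs. Mixtures are the natural test, since they are a standard way to represent an expert's prior [3].

## 2. Design Based Elicitation

Without ratings, the statistical limits for mixtures are known. On the line, the mixing distribution of a $k$-component mixture can be estimated in Wasserstein distance at rate $n^{-1/(4k-2)}$ and no faster. Near a mixture with $k_0$ components, the rate is $n^{-1/(4(k-k_0)+2)}$. These results are due to Heinrich and Kahn [5]. Wu and Yang [11] treat normal mixtures by moment comparison and obtain the rate $\log\log n/\log n$ for unrestricted bounded mixing distributions. Doss et al. [4] treat higher dimensions.

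Side information can change rates. Jourdan and Flammarion [6] show that deterministic binary quality labels on i.i.d. examples give essentially the rate $1/n$ in several parametric families. Here the ratings are noisy and their locations are chosen. Classical local design theory [2] optimizes an information matrix, which does not answer our question because that matrix is singular when components merge.

The closest analogue is super-resolution. There, Fourier data of bandwidth $\Omega$ and accuracy $\varepsilon$ resolve $k$ nearby point sources down to separation of order $\Omega^{-1}\varepsilon^{1/(2k-1)}$ [1]. The first term of our rate has this form, with $\sqrt{\log(e+\sigma/\tau)}$ as the bandwidth. The second term does not shrink as the bandwidth grows, and we know of no earlier counterpart to it.

**Remark 2.1 (Where the second term comes from).** Far in a tail, the density is dominated by the outermost component. A rating with relative error is very informative about that component and says almost nothing about those behind it. Two components, one on each side, therefore hide the other $k-2$ from all tail questions. The lower bound makes this precise. The upper bound shows that no other arrangement hides more.

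Section 3 gives the model and the procedure, and Section 4 states the results. Section 5 proves those for finite normal mixtures, and the appendix proves the rest.

## 3. A Relative-Error Approach to Elicitation

### 3.1 Reporting Model

Fix integers $d,k\ge1$ and a radius $T>0$. Let $\mathcal G_k$ be the set of probability measures on $\{\theta\in\mathbb R^d:|\theta|\le T\}$ with at most $k$ atoms. The expert's belief is
$$p_G(x)=\int\varphi(x-\theta)\,dG(\theta),$$
where $\varphi$ is the standard normal density on $\mathbb R^d$.

There are $n$ rounds. In round $t$, the expert supplies a fresh example $X_t\sim p_G$. The facilitator then chooses a point $x_t$, using everything seen so far and possibly a random seed. The expert reports
$$Z_t=c\,p_G(x_t)(1+\sigma\xi_t)+\tau\eta_t .$$
The choice $x_t=X_t$ is the i.i.d. design of [8]. We assume the following throughout.

- **(A1)** The errors $\xi_t,\eta_t$ are independent standard normal variables, independent of the past and of $x_t$.
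- **(A2)** The noise levels $\sigma\in(0,1]$ and $\tau\in[0,1]$ are known.
- **(A3)** The reporting scale $c$ is unknown and lies in a fixed interval $[c_-,c_+]\subset(0,\infty)$ containing $1$.

For a class $\mathcal G$, the minimax risk is
$$\mathcal R_n(\mathcal G)=\inf_{\text{design},\,\hat G}\ \sup_{G\in\mathcal G,\,c}\ \mathrm E\,W_1(\hat G,G),$$
where $W_1$ is the Wasserstein distance of order one. Put
$$\varepsilon=\frac{\sigma+\tau}{\sqrt n},\qquad L=\log(e+\sigma/\tau),$$
with $L=\infty$ and $1/L=0$ when $\tau=0$.

Constants in $\lesssim$ and $\asymp$, and the threshold $n_0$, may depend on the class and on $c_\pm$. Unless stated otherwise, they do not depend on $n$, $\sigma$ or $\tau$.

### 3.2 Proposed Design and Objective Function

For $k\ge2$, we use a fixed design with two scales:
$$D=\{(jh+l)u:\ u\in U,\ j,l\in\mathbb Z,\ |j|\le4k,\ |l|\le2k\}.$$
Here $U$ is a finite set of unit vectors, specified in Section 5.5; on the line, $U=\{1\}$ suffices. The coarse scale is $h=\max\{1,\sqrt L/(4k)\}$ if $\tau>0$, and $h=\max\{1,1/\varepsilon\}$ if $\tau=0$.

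Ask about each point of $D$ exactly $\lfloor n/|D|\rfloor$ times, and let $\bar Z(x)$ be the average report. The estimator is a measurable choice of
$$(\hat c,\hat G)\in\arg\min_{c\in[c_-,c_+],\ G\in\mathcal G}\ \max_{x\in D}\left|\frac{\bar Z(x)}{c\,p_G(x)}-1\right|.\tag{1}$$
The minimum exists by compactness. The procedure does not use the examples $X_t$.

## 4. Minimax Analysis

### 4.1 Finite Normal Mixtures

**Theorem 4.1.** For $k\ge2$ and $n\ge n_0$,
$$\mathcal R_n(\mathcal G_k)\asymp L^{-1/2}\varepsilon^{1/(2k-1)}+\varepsilon^{1/\max\{1,\,2k-5\}},$$
and the procedure of Section 3.2 attains this order. For $k=1$ and $n\ge n_0$, $\mathcal R_n(\mathcal G_1)\asymp L^{-1/2}\varepsilon$.

The case $k=1$, $\tau=0$ is the degeneracy found in [8]. It disappears as soon as a second component is allowed, even without a floor.

For $k\ge3$, the first term dominates until $L$ reaches $\varepsilon^{-8/((2k-1)(2k-5))}$. Up to that point, lowering the floor gains exactly the factor $\sqrt L$. Beyond it, lowering the floor gains nothing more in order.

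### 4.2 When Do Tail Questions Help? A Local Classification

Let $G_0$ have exactly $k_0\le k$ atoms, all in the open ball of radius $T$. Put
$$\mathcal G_k(G_0,r)=\{G\in\mathcal G_k:W_1(G,G_0)\le r\},\qquad a=k-k_0+1 .$$
Thus $a$ is the largest number of components into which one atom of $G_0$ can split. Define
$$\kappa=\begin{cases}2&\text{if }k_0=1,\\ 1&\text{if }k_0\ge2\text{ and every atom of }G_0\text{ is a vertex of the convex hull of the atoms},\\ 0&\text{otherwise.}\end{cases}$$
This is the number of atoms that must be added before some atom lies in the convex hull of the others.

**Theorem 4.2.** Let $k\ge2$. There is $r_0>0$, depending only on $G_0$ and $k$, such that for each fixed $r\in(0,r_0]$ and all $n\ge n_0$,
$$\mathcal R_n(\mathcal G_k(G_0,r))\asymp L^{-1/2}\varepsilon^{1/(2a-1)}+\varepsilon^{1/q_*},\qquad q_*=\max\{1,\,2(a-\kappa)-1\}.$$
A fixed design, whose directions may depend on $G_0$, attains this order.

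**Proposition 4.3.** If only the design $x_t=X_t$ is allowed, the minimax risk over $\mathcal G_k(G_0,r)$ is $\gtrsim\varepsilon^{1/(2a-1)}$ for every $\tau\in[0,1]$.

So when $\tau=0$, $\kappa\ge1$ and $k>k_0$, chosen questions improve the exponent over the i.i.d. design. When $\kappa=0$, no design improves on the order $\varepsilon^{1/(2a-1)}$, whatever the floor. On the line, every $G_0$ with three or more atoms has $\kappa=0$.

### 4.3 The Beta Shape Family

The second family in [8] is $p_\theta(x)=\theta(\theta+1)x^{\theta-1}(1-x)$, with $x\in(0,1)$ and $\theta\in[1.1,10]$. Its score is unbounded at only one end of the interval. Let $\mathcal B_k$ be the class of mixing distributions on $[1.1,10]$ with at most $k$ atoms, and put $p_G=\int p_\theta\,dG(\theta)$.

**Theorem 4.4.** For $k\ge2$ and $n\ge n_0$,
$$\mathcal R_n(\mathcal B_k)\asymp L^{-1}\varepsilon^{1/(2k-1)}+\varepsilon^{1/(2k-3)} .$$

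For fixed $\sigma$, Theorems 4.1 and 4.4 give the following rates.

| Components | Fixed $\tau>0$, either family | $\tau=0$, beta | $\tau=0$, normal |
|---|---|---|---|
| $2$ | $n^{-1/6}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $3$ | $n^{-1/10}$ | $n^{-1/6}$ | $n^{-1/2}$ |
| $k\ge3$ | $n^{-1/(4k-2)}$ | $n^{-1/(4k-6)}$ | $n^{-1/(4k-10)}$ |

### 4.4 Unrestricted Mixing Distributions

Let $d=1$, let $\mathcal G_\infty$ contain all probability measures on $[-1,1]$, and use the normal kernel.

**Theorem 4.5.** Fix $\sigma$, and let the constants and $n_0$ depend on it. Uniformly in $\tau\in[0,1]$ and $n\ge n_0$,
$$\mathcal R_n(\mathcal G_\infty)\asymp\frac{\log\big(e+L^{-1/2}\log n\big)}{\log n}.$$

A fixed positive floor gives the sample-only rate $\log\log n/\log n$. Removing the floor gives $1/\log n$.

**Remark 4.6 (Scope).** For $\tau=0$, the upper bounds use questions that no human could answer. Their purpose is to show that the lower bounds are sharp within the model. We do not track the dependence of constants on $k$ or $d$, treat unknown component covariances, or claim that (1) can be computed efficiently.

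## 5. Proof of the Theoretical Bounds

Several ingredients are borrowed. The lower bounds use the two-point method [10] with moment matching, as in [5, 11]. Bounding $W_1$ by interpolating step functions at the atoms follows Wu and Yang [11], and the reduction to the line by projection follows [4]. Reading off the outermost component from a tail is the idea behind Teicher's identifiability proof [9]. What we add is the hiding construction and a quantitative peeling lemma, which needs no separation of the atoms and no lower bound on their weights.

The proof has four steps.

1. We construct pairs of beliefs that no design can distinguish.
2. We bound a signed measure by finitely many values of its Laplace transform.
3. We peel off an outer group of atoms, at a cost of a constant factor in accuracy.
4. We count the remaining atoms and bound the risk of (1).

### 5.1 Setting and Notation

Put $N=2k$ and $J=2N$. A *test function* is a 1-Lipschitz function bounded by $1$. For a signed measure $\nu$, let $\|\nu\|$ be the supremum of $\int f\,d\nu$ over test functions. On the line, write
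$$M_\nu(x)=\int e^{x\theta}d\nu(\theta),\qquad E_\nu(t,h)=\max_{0\le j\le N}\left|\int e^{jh(\theta-t)}d\nu(\theta)\right|.$$
For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

Our densities are uniformly bounded, and $\tau e^L=e\tau+\sigma$ when $\tau>0$. Hence
$$\frac1{\sigma p+\tau}\lesssim\frac1{(\sigma+\tau)p},\qquad \frac1{\sigma p+\tau}\le\frac{e^L}{\sigma+\tau}.\tag{2}$$

### 5.2 Lower Bounds

**Lemma 5.1.** Let $G,G'\in\mathcal G$ have densities $p,p'$, and put $\varrho=|p-p'|/(\sigma p+\tau)$. If
$$\int(\sqrt p-\sqrt{p'})^2\le\frac1{9n}\quad\text{and}\quad\sup_x\varrho(x)^2\le\frac1{9n},$$
then $\mathcal R_n(\mathcal G)\ge W_1(G,G')/16$. For the design $x_t=X_t$, the supremum may be replaced by $\int\sqrt{pp'}\,\varrho^2$.

*Proof.* Take $c=1$. A report at $x$ has law $\mathcal N(p,s^2)$ or $\mathcal N(p',s'^2)$, where $s^2=\sigma^2p^2+\tau^2$ and $s'$ is defined likewise. The Hellinger affinity of these laws is
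$$\sqrt{\frac{2ss'}{s^2+s'^2}}\exp\left(-\frac{(p-p')^2}{4(s^2+s'^2)}\right)\ge1-\frac{(s-s')^2+(p-p')^2}{s^2+s'^2}\ge1-4\varrho(x)^2 .$$
The last step uses $|s-s'|\le|p-p'|$ and $2s^2\ge(\sigma p+\tau)^2$.

Given any history, the affinity of the next round, including its example, is therefore at least $1-\frac1{18n}-\frac4{9n}=1-\frac1{2n}$. The same bound holds for $x_t=X_t$ under the integral condition. Integrating out the rounds from last to first, the laws $\mathrm P,\mathrm P'$ of the transcript have affinity at least $1/2$. Thus $\int\min(d\mathrm P,d\mathrm P')\ge1/8$. By the triangle inequality, the two risks sum to at least $W_1(G,G')/8$. ∎

**Splitting an atom.** Let $G_1$ have an atom of weight $w$ at $v$. Fix a unit vector $u$, an odd integer $q$ and a spacing $\Delta\le1/q$. Form $G$ and $G'$ by replacing this atom with
$$w\,2^{1-q}\sum_i\binom qi\delta_{v+i\Delta u},$$
where $i\in\{0,\dots,q\}$ is even for $G$ and odd for $G'$. Each replacement has $(q+1)/2$ atoms. Testing against the distance to the even points gives $W_1(G,G')\ge w\Delta$.

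Put $y=x-v$ and $y_u=\langle y,u\rangle$. The difference $p-p'$ is a multiple of a finite difference of order $q$ of $s\mapsto\varphi(y-su)$. Bounding the $q$th derivative gives
$$|p-p'|\lesssim\Delta^q(1+|y_u|)^q\,e^{q\Delta|y_u|}\varphi(y),\qquad p\gtrsim\varphi(y).\tag{3}$$
In particular,
$$\int(\sqrt p-\sqrt{p'})^2\le\int\frac{(p-p')^2}p\lesssim\Delta^{2q}.$$

We now work in $\mathcal G_k(G_0,r)$. Below, $\alpha>0$ is a sufficiently small constant. Since $\varepsilon\le2$, this keeps all constructed measures in the class. Since $n\varepsilon^2\le4$, it also gives the first condition of Lemma 5.1 whenever $\Delta\le\alpha\varepsilon^{1/q}$.

**The first term.** Suppose $\tau>0$, since otherwise this term is zero. Split an atom of $G_0$ with $q=2a-1$ and $\Delta=\alpha L^{-1/2}\varepsilon^{1/q}$.

For $|y|\le2\sqrt L$, the first bound in (2) and (3) give $\varrho\lesssim(\Delta\sqrt L)^q/(\sigma+\tau)$. For $|y|>2\sqrt L$, we have $|p-p'|\lesssim\Delta^qe^{-|y|^2/4}\le\Delta^qe^{-L}$, so the second bound in (2) gives the same estimate. Hence $\sup\varrho\lesssim\alpha^q/\sqrt n$, and the risk is $\gtrsim\Delta$. This argument includes $k=1$.

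**The i.i.d. design.** For any $\tau$, use the same split with $\Delta=\alpha\varepsilon^{1/q}$. By (2) and (3),
$$\varrho\lesssim\frac{\Delta^q(1+|y|)^qe^{|y|}}{\sigma+\tau}.$$
Since $p$ and $p'$ have Gaussian tails, $\int\sqrt{pp'}\,\varrho^2\lesssim\alpha^{2q}/n$. This proves Proposition 4.3.

**The second term.** Suppose first that $a-\kappa\ge1$. We choose $G_1$ within $r/2$ of $G_0$, with $k_0+\kappa$ atoms in the open ball, so that one atom $v$ lies in the convex hull of the others.

- If $\kappa=0$, take $G_1=G_0$.
- If $\kappa=1$, pick atoms $v\ne v'$ and move half the mass of $v$ a short distance in the direction $v-v'$.
- If $\kappa=2$, move a third of the mass a short distance in each of two opposite directions.

The point $v$ is not an extreme point of the hull of the other atoms. That hull therefore contains $v\pm\beta u$ for some unit vector $u$ and some $\beta>0$.

Split $v$ along $u$ with $q=2(a-\kappa)-1$ and $\Delta=\alpha\varepsilon^{1/q}$. The resulting measures have at most $k$ atoms. Keeping only the contribution of the other atoms $\theta$ of $G_1$,
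$$p(x)\gtrsim\varphi(x)\max_\theta e^{\langle x,\theta\rangle}\ge\varphi(x)e^{\langle x,v\rangle+\beta|\langle x,u\rangle|}\gtrsim\varphi(y)e^{\beta|y_u|}.$$
For small $\alpha$ we have $q\Delta\le\beta/2$, and (3) then gives
$$|p(x)-p'(x)|\lesssim\Delta^qp(x)\qquad\text{for every }x\in\mathbb R^d .$$
By (2), $\sup\varrho\lesssim\alpha^q/\sqrt n$, whatever the floor. The risk is therefore $\gtrsim\varepsilon^{1/q}$.

If $a-\kappa\le0$ and $k\ge2$, choose $G\in\mathcal G_k$ within $r/2$ of $G_0$ with at least two atoms. Obtain $G'$ by moving mass $\alpha\varepsilon$ from one atom to another. Then $|p-p'|\lesssim\alpha\varepsilon p$, and Lemma 5.1 gives risk $\gtrsim\varepsilon$.

This proves the lower bound in Theorem 4.2. Taking $G_0=\delta_0$ gives the one in Theorem 4.1.

### 5.3 Separating Atoms by Exponentials

In this subsection, $S\subset[-T,T]$ has at most $N$ points, $h\ge1$, $b\in(0,1]$ and $2\le m\le N$. Constants may depend on $b$, but not on $S$ or $h$.

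**Lemma 5.2.** Suppose $g=\operatorname{dist}(t,S)>0$, and at most $m$ points of $S$ lie within $b$ of $t$. There is a polynomial $P$ of degree less than $N$ such that
$$P(e^{h(\theta-t)})=\mathbf 1\{\theta>t\}\quad(\theta\in S),\qquad |P|_1\lesssim\min(1,hg)^{1-m}.$$

*Proof.* Put $r_\theta=e^{-h|\theta-t|}$ and
$$\omega(z)=\prod_{\theta<t}(z-r_\theta)\prod_{\theta>t}(1-r_\theta z),$$
with the products over $\theta\in S$. The zeros of $\omega$ are the numbers $e^{h(\theta-t)}$, and $|\omega|_1\le2^N$. Define
$$P(y)=1-\frac1{2\pi i}\oint_{|z|=1}\frac{\omega(z)-\omega(y)}{(z-y)\,\omega(z)}\,dz .$$
This is a polynomial of degree less than $N$. At a zero $y$ of $\omega$, the integrand is $1/(z-y)$, so $P(y)=\mathbf 1\{y>1\}$.

For $|z|=1$, the polynomial $y\mapsto(\omega(z)-\omega(y))/(z-y)$ has coefficient norm at most $N2^N$. For $|\phi|\le\pi$, each factor of $\omega(e^{i\phi})$ has modulus
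$$|1-r_\theta e^{i\phi}|\gtrsim\min(1,h|\theta-t|)+|\phi| .$$
The factors with $|\theta-t|>b$ are thus bounded below by a constant. With $\gamma=\min(1,hg)$, we obtain $|\omega(e^{i\phi})|\gtrsim(\gamma+|\phi|)^m$. Therefore
$$|P|_1\lesssim1+\int_{-\pi}^{\pi}(\gamma+|\phi|)^{-m}d\phi\lesssim\gamma^{1-m}.\qquad∎$$

**Lemma 5.3.** Let $\nu$ be a signed measure on $S$ with total variation $\lesssim1$. Suppose that
$$\min\{E_\nu(t,h),E_\nu(t,-h)\}\lesssim\zeta\qquad\text{for all }t\in[\min S,\max S].$$
Let $I$ be an interval whose $2b$-neighborhood contains at most $m$ points of $S$. Then every test function $f$ on $S$ that vanishes outside $I$ satisfies
$$\left|\int f\,d\nu\right|\lesssim\zeta+h^{-1}\zeta^{1/(m-1)} .$$

*Proof.* The term $j=0$ in $E_\nu$ gives $|\nu(S)|\lesssim\zeta$. List $S$ as $s_1<s_2<\cdots$. Summation by parts gives
$$\int f\,d\nu=f(s_1)\nu(S)+\sum_i\big(f(s_{i+1})-f(s_i)\big)F_i,\qquad F_i=\nu((s_i,\infty)).$$
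Only gaps with an endpoint in $I$ contribute. Let such a gap have midpoint $t$ and length $2g$. If $g\le b$, then $t$ is within $b$ of $I$. If $g>b$, no point of $S$ is within $b$ of $t$. In both cases Lemma 5.2 applies.

If $E_\nu(t,h)\lesssim\zeta$, integrating its polynomial against $\nu$ gives
$$|F_i|\lesssim\zeta\min(1,hg)^{1-m}.$$
If instead $E_\nu(t,-h)\lesssim\zeta$, reflection gives this bound for $\nu((-\infty,t))=\nu(S)-F_i$, and hence for $F_i$.

When $hg\ge1$, we get $g|F_i|\lesssim\zeta$. When $hg<1$, we also use $|F_i|\lesssim1$ and $\min(1,x)\le x^{1/(m-1)}$ to get
$$g|F_i|\lesssim g\min\{1,\zeta(hg)^{1-m}\}\le h^{-1}\zeta^{1/(m-1)} .$$
Summing over the gaps finishes the proof. ∎

### 5.4 Peeling One Tail

**Lemma 5.4.** Let $\mu,\mu'$ be nonzero positive measures on $[-T,T]$, each with at most $k$ atoms and mass at most a constant $A\ge1$. Put $\nu=\mu-\mu'$, and let $h\ge1$ and $\zeta\le1/2$. Suppose that
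$$|M_\nu(jh+l)|\le\zeta M_\mu(jh+l)\qquad\text{for all integers }0\le j\le J,\ |l|\le N.$$
Then there is a point $t_+$ such that, with $\nu_+$ the restriction of $\nu$ to $(t_+,\infty)$:

- **(a)** both $\mu$ and $\mu'$ have an atom in $(t_+,\infty)$;
- **(b)** $E_\nu(t,h)+E_{\nu_+}(t,h)\lesssim\zeta$ for all $t\ge t_+$;
- **(c)** $|M_{\nu_+}(l)|\lesssim\zeta$ for all integers $|l|\le N$;
- **(d)** if $\mu$ has an atom of mass $w$ at $\theta$, then $t_+\ge\theta-(C+|\log w|)/h$, where $C$ is a constant.

*Proof.* Put $s=(Jh)^{-1}\log M_\mu(Jh)$ and $K=\log(4A)$. Consider the open intervals of radius $1/h$ centered at $s-(K+2i)/h$, for $i=0,\dots,N$. They are disjoint, so one of them contains no atom of either measure. Let $t_+$ be its center. Since $M_\mu(Jh)\ge we^{Jh\theta}$, (d) follows.

A measure of mass at most $A$ with no atom beyond $t_+$ has transform at $Jh$ at most
$$Ae^{Jht_+}\le Ae^{-JK}M_\mu(Jh)\le M_\mu(Jh)/4 .$$
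Both $\mu$ and $\mu'$ have transform at least $M_\mu(Jh)/2$ there. This proves (a).

Write $y=e^{h(\theta-t_+)}$. For $0\le j\le J$ and $|l|\le N$, the hypothesis and the inequality $y^j\le1+y^J$ give
$$\left|\int y^je^{l\theta}d\nu\right|\le\zeta\int y^je^{l\theta}d\mu\le\zeta e^{NT}\big(A+e^{J(K+2N)}\big)\lesssim\zeta.\tag{4}$$
Apply Lemma 5.2 at $t_+$ with $m=N$. Since $hg\ge1$, it gives a polynomial $P$ of degree less than $N$, with $|P|_1\lesssim1$, such that $d\nu_+=P(y)\,d\nu$. By (4),
$$\left|\int y^je^{l\theta}d\nu_+\right|=\left|\int y^jP(y)e^{l\theta}d\nu\right|\lesssim\zeta\qquad(0\le j\le N,\ |l|\le N).$$
The case $j=0$ is (c). The case $l=0$, together with (4), is (b) at $t=t_+$. Finally, $E_\nu(t,h)$ and $E_{\nu_+}(t,h)$ are nonincreasing in $t$. ∎

### 5.5 Applying Peeling

We first choose the directions. In any nonempty open cone, pick $(d-1)\binom N2+1$ unit vectors, any $d$ of which are linearly independent. By compactness there is $\lambda\in(0,1]$ such that, for each unit vector $z$, at most $d-1$ of the chosen vectors $u$ satisfy $|\langle u,z\rangle|<\lambda$. Hence for every set $S$ of at most $N$ points, one of them is *good for $S$*, meaning that
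$$|\langle u,\theta-\theta'\rangle|\ge\lambda|\theta-\theta'|\qquad(\theta,\theta'\in S).$$

For $\mathcal G_k$, let $U$ be such a set for the cone $\mathbb R^d$. For a local class with $k_0\ge2$, let $v_1,\dots,v_{k_0}$ be the atoms of $G_0$, and put $U=\bigcup_iU_i$. If $\kappa=0$, each $U_i$ is such a set for $\mathbb R^d$. If $\kappa=1$, then $U_i$ is such a set for the cone
$$\{u:\langle u,v_i-v_j\rangle>0\text{ for all }j\ne i\},$$
which is nonempty because $v_i$ is a vertex. We use one $\lambda$ for all $i$.

**Proposition 5.5.** Let $k\ge2$. Let $\mathcal G$ be either $\mathcal G_k$, with $a=k$ and $\kappa=2$, or $\mathcal G_k(G_0,r)$ with $k_0\ge2$ and $r\le r_0$. Suppose $G,G'\in\mathcal G$ and $c,c'\in[c_-,c_+]$ satisfy
$$\max_{x\in D}\left|\frac{c'p_{G'}(x)}{c\,p_G(x)}-1\right|\le\zeta\le\frac12 .$$
Then, uniformly in $h\ge1$,
$$W_1(G,G')\lesssim h^{-1}\zeta^{1/(2a-1)}+\zeta^{1/q_*}.\tag{5}$$

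*Proof.* Put $d\mu=c\,e^{-|\theta|^2/2}dG$, define $\mu'$ likewise, and let $\nu=\mu-\mu'$. Testing $\nu$ against $e^{|\theta|^2/2}$ gives $|c-c'|\lesssim\|\nu\|$. Testing it against $f(\theta)e^{|\theta|^2/2}$, with $f$ 1-Lipschitz and $f(0)=0$, then gives $W_1(G,G')\lesssim\|\nu\|$. So it suffices to bound $\|\nu\|$.

Let $S$ be the union of the two supports. For $u\in U$,
$$c\,p_G(su)=\varphi(su)\int e^{s\langle u,\theta\rangle}d\mu(\theta).$$
The projections of $\mu,\mu'$ onto $u$, and their reflections, therefore satisfy the hypothesis of Lemma 5.4. If $u$ is good for $S$ and $f$ is a test function, then $\lambda f$ induces a test function on the projected points. We keep the same symbols for the projected measures.

*The global class.* Project onto a good direction. Lemma 5.4 gives $t_+$ and $\nu_+$. Its reflection gives $t_-$ and the restriction $\nu_-$ of $\nu$ to $(-\infty,t_-)$. We use Lemma 5.3 with $I=[-T,T]$ and $b=1$.

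If $t_-\ge t_+$, every $t$ satisfies $t\ge t_+$ or $t\le t_-$. By (b), Lemma 5.3 applies to $\nu$ at scale $h$ with $m=2k$, and (5) follows.

Otherwise write $\nu=\nu_-+\nu_\circ+\nu_+$, where $\nu_\circ$ is the restriction to $[t_-,t_+]$. By (b) and Lemma 5.3,
$$\|\nu_\pm\|\lesssim\zeta+h^{-1}\zeta^{1/(2k-1)}.$$
By (c) and the hypothesis, $|M_{\nu_\circ}(l)|\lesssim\zeta$ for $|l|\le N$. By (a), $\nu_\circ$ has at most $2(k-2)$ atoms. Lemma 5.3 at scale $1$, with $m=\max\{2,2k-4\}$, gives $\|\nu_\circ\|\lesssim\zeta^{1/q_*}$. This proves (5).

*The local class.* Let $w_0$ be the smallest weight of $G_0$, and let $\Delta_0$ be the smallest distance between its atoms. Fix $b\in(0,1]$ with $12b<\lambda\Delta_0$. If $\kappa=1$, require also that $3b<\langle u,v_i-v_j\rangle$ for all $u\in U_i$ and $j\ne i$. Put $r_0=bw_0/2$.

Every measure in the class gives mass at least $w_0/2$ to the closed ball of radius $b$ about $v_i$. It therefore has an atom there of weight at least $w_0/(2k)$. Fix one for each of $G$ and $G'$, and call it the $i$th *anchor*.

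By a fixed Lipschitz partition of unity, it suffices to bound $\int f\,d\nu$ for a test function supported in a ball of radius $b$. Let $z$ be the center of this ball, and assume $f$ does not vanish on all of $S$. Let $v_i$ be an atom of $G_0$ nearest to $z$, and project onto a direction $u\in U_i$ that is good for $S$.

Put $I=[\langle u,z\rangle-b,\langle u,z\rangle+b]$. Let $S_z$ consist of the points of $S$ that project within $2b$ of $I$. Comparing with a point of $S$ at which $f\ne0$, each point of $S_z$ lies within $4b/\lambda+b\le5b/\lambda$ of $z$. If $S_z$ contained a $j$th anchor, then $|v_j-z|\le6b/\lambda<\Delta_0/2$, which forces $j=i$. So $S_z$ omits $k_0-1$ anchors of each measure, and contains at most $a$ atoms of each.

Lemma 5.3 at scale $1$, with $m=2a$, now gives $|\int f\,d\nu|\lesssim\zeta^{1/(2a-1)}$. This proves (5) if $\kappa=0$, or if $h$ is at most a constant $h_0$.

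Suppose finally that $\kappa=1$ and $h>h_0$. Apply Lemma 5.4, and use (d) with the $i$th anchor. For $h_0$ large enough,
$$t_+\ge\langle u,v_i\rangle-2b>\langle u,v_j\rangle+b\qquad(j\ne i).$$
The atoms supplied by (a) are therefore not among the $k_0-1$ omitted anchors. Consequently $\nu-\nu_+$ has at most $2(a-1)$ atoms in the projection of $S_z$.

By (b), Lemma 5.3 applies to $\nu_+$ at scale $h$ with $m=2a$. By (c), it applies to $\nu-\nu_+$ at scale $1$ with $m=\max\{2,2a-2\}$. Adding the two bounds gives (5). ∎

### 5.6 Bounding the Risk

The size of $D$ is bounded by a constant, which we take as $n_0$. If $\tau>0$, each $x\in D$ satisfies $|x|\le\sqrt L+6k$. Hence $p_G(x)\gtrsim e^{-L}$ and $\tau/p_G(x)\lesssim\sigma+\tau$. If $\tau=0$, the last bound is trivial. In both cases, at the true $(c,G)$,
$$\zeta_n:=\max_{x\in D}\left|\frac{\bar Z(x)}{c\,p_G(x)}-1\right|\qquad\text{satisfies}\qquad\mathrm E\,\zeta_n\lesssim\varepsilon .$$

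The minimum in (1) is at most $\zeta_n$. On the event $\zeta_n\le1/5$, the ratio $\hat c\,p_{\hat G}/(c\,p_G)$ is therefore within $5\zeta_n/2$ of $1$ on $D$, and Proposition 5.5 applies. Off that event, $W_1(\hat G,G)\le2T\lesssim\zeta_n^{1/q_*}$. Jensen's inequality now gives
$$\mathrm E\,W_1(\hat G,G)\lesssim h^{-1}\varepsilon^{1/(2a-1)}+\varepsilon^{1/q_*}.$$
If $\tau>0$, then $h\gtrsim\sqrt L$. If $\tau=0$, the first term is at most $\varepsilon$. A local class with $k_0=1$ is covered by the global bound. This proves Theorems 4.1 and 4.2 for $k\ge2$.

For $k=1$, divide the questions among the points $\pm h\mathbf e_i$, where $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors. Estimate the $i$th coordinate of the mean by
$$\frac{\log|\bar Z(h\mathbf e_i)|-\log|\bar Z(-h\mathbf e_i)|}{2h}.$$
This is exact in the absence of noise. If $\tau>0$, take $h=\sqrt L$. Each average then has a Gaussian relative error with standard deviation $\lesssim\varepsilon$. Since $\mathrm E\big|\log|1+s\xi|\big|\lesssim s$ for standard normal $\xi$ and all $s>0$, the risk is $\lesssim\varepsilon/h$. If $\tau=0$, let $h\to\infty$. ∎

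## 6. Appendix: Verification for the Remaining Classes

### Proof of Theorem 4.4

With $x=e^{-s}$, the kernel is $p_\theta(x)=(e^s-1)\,\theta(\theta+1)e^{-s\theta}$.

*Upper bound.* Use (1) with the questions
$$s=N+1+jh+l,\qquad 0\le j\le J,\ |l|\le N.$$
Take $h=\max\{1,L/(9J)\}$ if $\tau>0$, and $h=\max\{1,1/\varepsilon\}$ otherwise. Since $p_G(e^{-s})\gtrsim e^{-9s}$ for $s\ge1$, we again have $\tau/p_G\lesssim\sigma+\tau$ on the design.

Let $\mu$ be the image under $\theta\mapsto-\theta$ of the measure $c\,\theta(\theta+1)e^{-(N+1)\theta}dG$, and define $\mu'$ likewise. As before, $W_1(G,G')\lesssim\|\mu-\mu'\|$. Relative agreement within $\zeta\le1/2$ on the design is exactly the hypothesis of Lemma 5.4.

Peel once. The remainder $\nu-\nu_+$ has at most $2k-2$ atoms. Applying Lemma 5.3 to $\nu_+$ at scale $h$, and to the remainder at scale $1$, gives
$$\|\nu\|\lesssim h^{-1}\zeta^{1/(2k-1)}+\zeta^{1/(2k-3)}.$$
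The argument of Section 5.6 completes the upper bound.

*Lower bound.* Split an atom at $\theta=3$ to the right, as in Section 5.2. Differentiating the kernel gives
$$|p-p'|\lesssim\Delta^q(1+s)^qp_3,\qquad p\gtrsim p_3,$$
where $p_3(x)=12x^2(1-x)\le12e^{-2s}$. It follows that $\int(p-p')^2/p\lesssim\Delta^{2q}$.

For the first term, take $G_1=\delta_3$, $q=2k-1$ and $\Delta=\alpha\varepsilon^{1/q}/L$. Use the first bound in (2) when $s\le L$. Use the second when $s>L$, where $(1+s)^qp_3\lesssim e^{-L}$. This gives $\sup\varrho\lesssim\alpha^q/\sqrt n$.

For the second term, take $G_1=(\delta_2+\delta_3)/2$, $q=2k-3$ and $\Delta=\alpha\varepsilon^{1/q}$. Since $p_2=e^sp_3/2$, we have $|p-p'|\lesssim\Delta^qp$ everywhere. In both cases Lemma 5.1 gives risk $\gtrsim\Delta$. ∎

### Proof of Theorem 4.5

Put $\Lambda=\log(e+L^{-1/2}\log n)$.

*Upper bound.* Let $m=\lfloor\alpha\log n/\Lambda\rfloor$ with $\alpha\in(0,1]$ small, and let $h=\min\{1,\sqrt L/m\}$. Use (1) with $D=\{0,h,\dots,mh\}$. On this design $\tau/p_G\lesssim1$, so $\mathrm E\,\zeta_n\lesssim m^{3/2}/\sqrt n$. Define $\nu$ from the true and fitted pairs as in Proposition 5.5. On the event $\zeta_n\le1/5$, we have $|M_\nu(jh)|\lesssim e^m\zeta_n$ for $0\le j\le m$.

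The change of variable $s=(e^{h\theta}-\cosh h)/\sinh h$ maps $[-1,1]$ onto itself, and its inverse has a bounded Lipschitz constant. Jackson's theorem states that a 1-Lipschitz function on $[-1,1]$ is within $C/m$ of a polynomial of degree $m$. Every test function of $\theta$ is thus within $O(1/m)$ of a uniformly bounded polynomial of degree $m$ in $s$.

Expanding that polynomial in Chebyshev polynomials shows that its coefficient norm is at most $C^m$. As a polynomial in $e^{h\theta}$, its coefficient norm is at most $(C/h)^m$, after enlarging $C$. Enlarging $C$ once more, also to cover the event $\zeta_n>1/5$, we obtain
$$W_1(\hat G,G)\lesssim1/m+(C/h)^m\zeta_n .$$
Since $1/h\le e^\Lambda$, a small $\alpha$ ensures $(C/h)^m\le n^{1/4}$. The risk is therefore $\lesssim1/m$.

*Lower bound.* Let $m=\lceil K\log n/\Lambda\rceil$ with $K\ge1$ a large constant. Let $V$ be uniform on $\{0,\dots,m-1\}$, and let $H,H'$ be the laws of
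$$\tfrac13\cos\frac{2\pi V}m\qquad\text{and}\qquad\tfrac13\cos\frac{\pi(2V+1)}m .$$
Their moments agree through order $m-1$. The atoms of $H$ in $[-1/6,1/6]$ carry mass $\gtrsim1$ and lie at distance $\gtrsim1/m$ from the support of $H'$. Hence
$$G=\tfrac13(H+\delta_{-1}+\delta_1),\qquad G'=\tfrac13(H'+\delta_{-1}+\delta_1)$$
satisfy $W_1(G,G')\gtrsim1/m$.

The Hermite polynomial $\mathrm{He}_m(y)=\mathrm E(y+i\xi)^m$, with $\xi$ standard normal, has modulus at most $(|y|+\sqrt m)^m$. With $w=|x|+1+\sqrt m$, Taylor's theorem therefore gives
$$|p-p'|\le\frac{(w/3)^m}{m!}\,\varphi(x)e^{|x|/3},\qquad p\gtrsim\varphi(x)e^{|x|}.\tag{6}$$
We bound $\varrho$ in two ways.

First, $(w/3)^m/m!\le2^{-m}e^{2w/3}$. So (6) gives $\sup\varrho\lesssim2^{-m}e^{2\sqrt m/3}\lesssim e^{-m/2}$.

Second, suppose $\tau>0$, and note that $(w/3)^m/m!\le(w/m)^m$. For $|x|\le2\sqrt L$, use the first bound in (2). For $|x|>2\sqrt L$, use the second, with $e^L\le e^{x^2/4}$ and
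$$\sup_xw^me^{-x^2/8}\le(C\sqrt m)^m.\tag{7}$$
Together these give $\sup\varrho\lesssim\big(C(\sqrt L+\sqrt m)/m\big)^m$.

Use the first bound when $m/\sqrt L$ is at most a large constant, and the second otherwise. In the latter case, $(\sqrt L+\sqrt m)/m\le2(\sqrt L/m)^{1/2}$. For some $\alpha>0$ independent of $K$, we conclude that
$$\sup\varrho\lesssim(e+m/\sqrt L)^{-\alpha m}.$$
By (6) and (7), $\int(\sqrt p-\sqrt{p'})^2\le\int|p-p'|\lesssim(C/\sqrt m)^m$, which obeys the same bound after decreasing $\alpha$.

Finally, $e+m/\sqrt L\ge e^\Lambda/\Lambda\ge e^{\Lambda/2}$. Both quantities are therefore $\lesssim n^{-\alpha K/2}$. For $K\ge4/\alpha$ and large $n$, Lemma 5.1 gives risk $\gtrsim1/m$. ∎
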